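\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\newcommand{\one}{\mathbf 1}

\title{\bf rLogSpecT: Worst-Case Sample Complexity $m^{\Theta(m^2)}$ for Learning Unweighted Graphs from Stationary Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex model \emph{rLogSpecT} \cite{LZS23} learns a graph on $m$ nodes from $n$ stationary signals. Its recovery guarantee decays polynomially in $n$, but the dependence on $m$ is hidden in an unspecified Hoffman constant. We determine this dependence in the worst case over unweighted graphs: $m^{\Theta(m^2)}$ signals are necessary and sufficient, even if the tolerance of the model is tuned by an oracle. The lower bound is attained by explicit connected graphs that look benign. The ideal models SpecT and LogSpecT recover them exactly, and they have a bounded number of distinct eigenvalues, with inverse-polynomial gaps. Yet with fewer than $m^{cm^2}$ signals, every optimal solution of rLogSpecT places $99\%$ of its weight on non-edges. For Gaussian signals this holds for every tolerance allowed by the known guarantee, and for a suitable bounded input it holds for all tolerances. The older model rSpecT fails on the same graphs. In contrast, a search over binary matrices recovers them from $O(m^6)$ signals when the filter is well conditioned.
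\end{abstract}

\section{Introduction}
Many networks in biology, engineering and finance are seen only through data measured at their nodes. Graph Signal Processing offers several ways to infer the edges from such data. One of the least restrictive assumes that the signals are stationary, so that their covariance is an unknown function of the adjacency matrix.

Under this assumption the two matrices commute. The model SpecT \cite{SMMR17} looks for an adjacency matrix of small $\ell_1$-norm with this property. Its robust version rSpecT only asks that the commutator with the sample covariance be smaller than a tolerance. Liu, Zhu and So \cite{LZS23} showed that rSpecT can be infeasible, and they replaced its normalization by a log barrier on the degrees. They proved that the resulting model rLogSpecT approaches its ideal version LogSpecT at a rate that is polynomial in the sample size.

That guarantee treats the graph as fixed. Its constants come from Hoffman's error bound \cite{Hof52} and are not estimated, so it does not say how many signals a large network requires. For unweighted graphs one would expect a modest answer, since there are fewer than $2^{m^2}$ candidates. This leads to the question studied here:
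\begin{center}
\emph{If LogSpecT recovers an unweighted graph exactly, and the distinct eigenvalues are well separated, do polynomially many signals suffice for rLogSpecT?}
\end{center}
We show that they do not, and we find the correct order of growth.

\subsection{Contributions}
Firstly, we construct connected unweighted graphs whose adjacency matrix $A$ commutes with no valid adjacency matrix other than its own multiples, but commutes up to an error $m^{-\Omega(m^2)}$ with one that lives almost entirely on the non-edges. The construction encodes a chain of $\Omega(m^2)$ linear equations in $m$ nodes. Each equation amplifies an error by a factor $\Omega(m^2)$.

Secondly, we prove that on these graphs rLogSpecT has nearly the largest possible error until $m^{\Omega(m^2)}$ signals have been collected. It follows that none of the three bounds in \cite[Theorem 4.1]{LZS23} holds with constants of size $m^{o(m^2)}$. The sample lower bound also applies to rSpecT.

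Finally, we show that $m^{O(m^2)}$ signals suffice for every unweighted graph without isolated nodes. The lower bound is therefore tight up to the constant in the exponent.

\subsection{Related Work}
Conditions for exact and robust recovery from eigenvectors were given in \cite{SMMR17}. Error bounds for the commutator formulations were proved in \cite{NWM22} for the $\ell_1$ objective and in \cite{LZS23} for the log barrier. These are upper bounds with instance-dependent constants. We know of no earlier lower bound on how fast such constants must grow with $m$.

De Castro, Espinasse and Rochet \cite{DER17} studied identifiability from eigenspaces and analyzed a combinatorial search based on the commutator. They showed that generic weights are identifiable when the graph has a spanning ``kite'', that is, a path ending in a triangle. The first step of our identifiability proof also uses a path attached to a triangle, with nonnegativity taking the place of genericity.

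Badly conditioned binary matrices have a long history. Alon and V\~u \cite{AV97} showed that the largest possible entry in the inverse of an $m\times m$ binary matrix is $m^{(1/2+o(1))m}$. Our exponent is quadratic because the commutation constraint has order $m^2$ unknowns. The difficulty is that its coefficients are not free: they are all determined by one $m\times m$ matrix. Abrams et al.\ \cite{ALPS22} obtained a quadratic exponent for the eigenvalue gaps of nonsymmetric binary matrices. Our graphs have no small gaps.

We also borrow three classical devices. Cycles of lengths $q$ and $q-1$ produce a quadratic delay, as in Wielandt's extremal primitive matrices \cite{Wie50}. Signs are simulated by pairs of nodes, as in $2$-lifts \cite{BL06}. Hoffman constants are bounded by subdeterminants, as in \cite{Sch86}.

\subsection{Notation}
We write $\|X\|$, $\|X\|_F$ and $\|X\|_{1,1}=\sum_{i,j}|X_{ij}|$ for the operator, Frobenius and entrywise $\ell_1$ norms. We set $[X,Y]=XY-YX$ and $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$. The symbols $e_i$, $\one$, $\one_{\mathcal X}$ and $J$ denote a standard basis vector, the all-one vector, the indicator vector of a set $\mathcal X$, and an all-one matrix. For sets of matrices or vectors, $\dist(\mathcal X,\mathcal Y)=\sup_{X\in\mathcal X}\inf_{Y\in\mathcal Y}\|X-Y\|_F$.

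\section{Preliminaries}
Let $\mathcal S$ be the cone of symmetric nonnegative $m\times m$ matrices with zero diagonal. Let $A\in\mathcal S$ be the $0/1$ adjacency matrix of a graph without isolated nodes. We observe independent copies $x_1,\dots,x_n$ of
\[
x=h(A)w,\qquad \mathbb E[w]=0,\quad \mathbb E[ww^\top]=I,
\]
where $h$ is a graph filter. Put $g=h^2$, $C_\infty=g(A)$ and $C_n=\frac1n\sum_kx_kx_k^\top$. For $S\in\mathcal S$ with degree vector $d=S\one$, let $f(S)=\sum_i(d_i-\log d_i)$. The models of \cite{LZS23} are
\begin{align}
&\min\{f(S): S\in\mathcal S,\ [C_\infty,S]=0\},\tag{LogSpecT}\\
&\min\{f(S): S\in\mathcal S,\ \|[C_n,S]\|_F\le\delta\}.\tag{rLogSpecT}
\end{align}
We have set the weight of the barrier to $1$, which only rescales $S$ and $\delta$. Denote the optimal values by $f^*$ and $f_n^*$, and the optimal sets by $\mathcal S_0^*$ and $\mathcal S^{n,*}$. The models SpecT and rSpecT minimize $\|S\|_{1,1}$ instead of $f$, under the extra constraint $(S\one)_1=1$.

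Optimizing over scalar multiples shows that $\|S\|_{1,1}=m$ on $\mathcal S_0^*$ and $\|S\|_{1,1}\le m$ on $\mathcal S^{n,*}$ \cite[Proposition 3.7]{LZS23}. Hence the relative error
\[
\err(\delta)=\frac1m\max_{\hat S\in\mathcal S^{n,*}}\ \min_{S^*\in\mathcal S_0^*}\|\hat S-S^*\|_{1,1}
\]
lies in $[0,2]$. It is at most $\dist(\mathcal S^{n,*},\mathcal S_0^*)$.

A nearly constant filter or a very heavy-tailed input makes learning hard for trivial reasons. We exclude both.

\begin{definition}
A filter is \emph{regular} for $A$ if, for all eigenvalues $\lambda\ne\lambda'$ of $A$, both $g(\lambda)$ and $|g(\lambda)-g(\lambda')|/|\lambda-\lambda'|$ lie in $[m^{-m},m^m]$. An input is \emph{admissible} if $\mathbb E\|w\|_2^4\le4m^2$.
\end{definition}

Gaussian inputs are admissible. For large $m$, the filter $\exp(A/m)$ and the filters $\exp(A/2)$ and $\exp(-A)$ used in \cite{LZS23} are regular for every unweighted graph. For regular filters and admissible inputs we have
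\begin{equation}\label{eq:basic}
\|[A,S]\|_F\le m^m\|[C_\infty,S]\|_F,\qquad
\mathbb E\|C_n-C_\infty\|^2\le\frac{4m^2\|C_\infty\|^2}{n}.
\end{equation}
The first inequality is seen entrywise in an eigenbasis of $A$. The second follows from $\mathbb E\|C_n-C_\infty\|_F^2\le\mathbb E\|x\|_2^4/n$. We also use $\|[X,S]\|_F\le2\|X\|\|S\|_F$ freely.

\section{Identifiable Graphs with Nearly Feasible Decoys}\label{sec:graphs}
We start with a simple graph on which the log barrier prefers a wrong answer. Call a set $\mathcal X$ of at least two nodes a \emph{twin class} if its nodes all have the same neighbors. Let $D_{\mathcal X}$ equal $(|\mathcal X|I-J)/(|\mathcal X|-1)$ on $\mathcal X\times\mathcal X$ and zero elsewhere. This matrix has unit diagonal on $\mathcal X$, and it satisfies $AD_{\mathcal X}=0$ and $D_{\mathcal X}\one=0$.

\begin{example}\label{ex:biclique}
Join a set $\mathcal U$ of $a\ge2$ nodes completely to a set $\mathcal L$ of $\kappa^2a$ nodes. Then $\xi=\kappa\one_{\mathcal U}-\one_{\mathcal L}$ is an eigenvector of $A$, so $A$ commutes with
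\[
A+\kappa^{-1}(\xi\xi^\top-D_{\mathcal L})-\kappa D_{\mathcal U}.
\]
This matrix describes two disjoint weighted cliques, on $\mathcal U$ and on $\mathcal L$, with all degrees equal to $\kappa a$. A multiple of it is therefore optimal for LogSpecT, although it contains no true edge.
\end{example}

This decoy needs the term $\kappa D_{\mathcal U}$ to clear its diagonal. We will modify the graph so that the diagonal on $\mathcal U$ is cleared instead by a nonzero solution of a certain linear system. The system has no such solution, but it very nearly does.

\subsection{A Nearly Singular System}
Let $q\ge8$ be a power of two, and let $H$ be the Sylvester--Hadamard matrix of order $q$. Thus $H$ is symmetric, has entries $\pm1$, and satisfies $H^2=qI$. Index the coordinates of $\mathbb R^q$ by $0,\dots,q-1$. Define permutation matrices $P$ and $Q$ by
\[
(Py)_i=y_{(i+1)\bmod q},\qquad (Qy)_j=y_{(j+1)\bmod(q-1)}\ \ (j\le q-2),\qquad (Qy)_{q-1}=y_{q-1}.
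\]
For $\Pi\in\{P,Q\}$, consider the following $5q\times7q$ matrix with entries in $\{0,\pm1\}$:
\[
M(\Pi)=\begin{bmatrix}
I&0&-I&-I&0&0&0\\
0&\Pi H&-I&I&0&0&0\\
H&0&0&0&-I&-I&0\\
0&I&0&0&-I&I&0\\
0&0&-\one e_0^\top&0&0&0&I
\end{bmatrix}.
\]
The unknown is a $7q\times7q$ matrix $Y$, split into $q\times q$ blocks $Y^{11},\dots,Y^{77}$. It is subject to
\begin{equation}\label{eq:system}
M(P)Y=0,\qquad YM(Q)^\top=0.
\end{equation}
Let $\omega$ be the position $(0,0)$ of $Y^{11}$. Let $\Omega$ consist of $\omega$, all positions of $Y^{12}$, $Y^{21}$ and $Y^{55}$, and all positions of $Y^{33}$ except $(0,0)$.

\begin{lemma}\label{lem:chain}
The following statements hold.
\begin{enumerate}
\item[{\rm(i)}] The only solution of \eqref{eq:system} that vanishes on $\Omega$ is $Y=0$.
\item[{\rm(ii)}] Some solution of \eqref{eq:system} vanishes on $\Omega\setminus\{\omega\}$ and satisfies
\[
Y^{77}=-J,\qquad \max_{i,j}|Y_{ij}|\le2,\qquad |Y_\omega|\le5q^{-2q(q-1)}.
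\]
\end{enumerate}
\end{lemma}

\subsection{The Graphs}
Fix an integer $\kappa\ge25$, and let $m\equiv\kappa\pmod2$ be sufficiently large in terms of $\kappa$. Let $q$ be the power of two with $m/(400\kappa^2)<q\le m/(200\kappa^2)$. Write
\[
m-\kappa-96q-4=(\kappa^2+3)a+2k_0,\qquad a\text{ even},\quad 0\le k_0<\kappa^2+3,
\]
and put $N=\kappa^2a+\kappa$. For large $m$ we have
\begin{equation}\label{eq:sizes}
\kappa\le q,\qquad 96q\le a,\qquad m-N=3a+96q+2k_0+4\le5a\le5N/\kappa^2.
\end{equation}
Let $\mathcal I$ and $\mathcal J$ be disjoint index sets for the rows and the columns of $Y$. Let $\mathcal K\subset\mathcal I\cup\mathcal J$ consist of the $2q$ indices in the seventh block row and the seventh block column. The graph $\mathcal G_{m,\kappa}$ has the following nodes and edges.

\begin{itemize}
\item \textbf{Bulk.} There is an independent set $\mathcal L=\mathcal L_1\sqcup\mathcal L_2\sqcup\mathcal L_3$ of $N$ nodes, with $|\mathcal L_1|=\kappa$ and $|\mathcal L_2|=\kappa a$.
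\item \textbf{Hubs.} There is a set $\mathcal U$ of $a$ nodes, arranged in adjacent pairs $u^+,u^-$. Every hub is adjacent to all of $\mathcal L$.
\item \textbf{Variables.} For each $i\in\mathcal I\cup\mathcal J$ there is an adjacent pair $i^+,i^-$. Both nodes are adjacent to all of $\mathcal U\cup\mathcal L_2$. For each $(i,j)\in(\mathcal I\times\mathcal J)\setminus\Omega$, all four edges between $i^\pm$ and $j^\pm$ are present.
\item \textbf{Checks.} There is a clique $\mathcal Z$. Each $z\in\mathcal Z$ has its own pendant neighbor $z'$ and is adjacent to all nodes of a set $\mathcal N_z$. There is one check for each set in the following list.
\begin{enumerate}
\item[(C1)] The set $\{i^+,i^-\}$, for each $i\in\mathcal I\cup\mathcal J$.
\item[(C2)] The set $\{i^{s\mu_i}:\mu_i\ne0\}$, for each sign $s$ and each row $\mu$ of $M(P)$ or $M(Q)$. The entries of $\mu$ are indexed by $\mathcal I$ for $M(P)$ and by $\mathcal J$ for $M(Q)$.
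\item[(C3)] The set $\{u^s\}\cup\mathcal L_1\cup\{i^s:i\in\mathcal K\}$, for each hub $u^s$.
\item[(C4)] The empty set, repeated $k_0$ times.
\end{enumerate}
\item \textbf{Tail.} There is a path $r_0r_1r_2r_3$, and $r_3$ is adjacent to all of $\mathcal Z$.
\end{itemize}

There are $34q+a+k_0$ checks, so the number of nodes is $N+a+28q+2(34q+a+k_0)+4=m$. The graph is connected, and $\mathcal L_1,\mathcal L_2,\mathcal L_3$ are twin classes. We label the nodes so that node $1$ lies in $\mathcal L_3$.

\begin{theorem}\label{thm:graphs}
Let $A$ be the adjacency matrix of $\mathcal G_{m,\kappa}$.
\begin{enumerate}
\item[{\rm(i)}] Every $S\in\mathcal S$ that commutes with $A$ is a multiple of $A$. Hence, for every regular filter, LogSpecT has the unique solution $mA/\|A\|_{1,1}$ and SpecT has the unique solution $A/a$.
\item[{\rm(ii)}] There is an absolute constant $K$ such that $A$ has at most $K$ distinct eigenvalues, and any two of them differ by at least $m^{-K}$.
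\end{enumerate}
\end{theorem}

Nevertheless, the decoy of Example \ref{ex:biclique} returns after a minute change of the covariance.

\begin{proposition}\label{prop:decoy}
Let $c_\kappa=(400\kappa^2)^{-2}$ and $p=m^{-c_\kappa m^2}/10$. For every filter that is regular for $\mathcal G_{m,\kappa}$, there are a matrix $B\in\mathcal S$ and a positive function $\varphi$ such that:
\begin{enumerate}
\item[{\rm(i)}] the matrix $C'=\varphi(B)$ satisfies $\|C'-C_\infty\|\le p\,\lambda_{\min}(C_\infty)$;
\item[{\rm(ii)}] the degrees of $B$ are positive, are at least $1$ on $\mathcal L$, and equal $1$ on $\mathcal L_3$;
\item[{\rm(iii)}] $\|B\|_{1,1}\le(1+5\kappa^{-2})N$ and $\|B\|_F\le5$.
\end{enumerate}
\end{proposition}

\section{Limits of the Recovery Guarantee of rLogSpecT}
We can now state the main result.

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1/2)$ there is $c>0$ with the following property. For every sufficiently large $m$ there is a graph $\mathcal G_{m,\kappa}$ such that, for every regular filter and every $n$:
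\begin{enumerate}
\item[{\rm(i)}] If the input is Gaussian, then with probability at least $1-nm^{-cm^2}$, simultaneously for all $\delta\ge11\|C_n-C_\infty\|$, every optimal solution $\hat S$ of rLogSpecT satisfies
\begin{equation}\label{eq:wrong}
\|\hat S\|_{1,1}\ge(1-\eta)m\qquad\text{and}\qquad\langle\hat S,A\rangle\le\eta m.
\end{equation}
In particular, $\err(\delta)\ge2-3\eta$.
\item[{\rm(ii)}] There is an input with $\|w\|_2^2\le2m$, not depending on $n$, for which the same holds simultaneously for all $\delta\ge0$.
\end{enumerate}
On the same events and for the same tolerances, every optimal solution $\tilde S$ of rSpecT satisfies $\|\tilde S-A/a\|_{1,1}\ge\frac{1-\eta}2\|A/a\|_{1,1}$.
\end{theorem}

The guarantee \cite[Theorem 4.1]{LZS23} assumes $\delta\ge2\rho\|C_n-C_\infty\|$ with $\rho=\max\{f^*,m\}$, so part (i) covers all the tolerances it allows. That guarantee bounds three errors by constant multiples of $\varepsilon_n$ or $\varepsilon_n+\sqrt{\varepsilon_n}$, where $\varepsilon_n=\delta+2\rho\|C_n-C_\infty\|$.\footnote{We use the numbering of the May 2023 version. Its second bound is printed without a constant, although the Hoffman constant enters its proof. Corollary \ref{cor:constants} shows that a constant is needed.} Let $\mathcal S^*_\varepsilon$ denote the set of $\varepsilon$-suboptimal solutions of LogSpecT.

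\begin{corollary}\label{cor:constants}
Take the graphs of Theorem \ref{thm:lower} with $\eta=1/4$, any regular filter, Gaussian input, $n=\lceil m^{cm^2/2}\rceil$ and $\delta=2\rho\|C_n-C_\infty\|$. With probability $1-o(1)$ we have $\varepsilon_n\le m^{-cm^2/5}$, whereas
\[
f^*-f_n^*\ge\frac1{32m},\qquad
\dist(\mathcal S^{n,*},\mathcal S^*_{2\varepsilon_n})\ge\frac12,\qquad
\dist(\mathcal S^{n,*}\one,\mathcal S_0^*\one)\ge\frac{\sqrt m}4.
\]
Thus each of the three bounds requires a constant of size $m^{\Omega(m^2)}$.
\end{corollary}

\begin{remark}
The obstacle is the convex relaxation, and not a lack of information in the signals. Take $h(A)=\exp(A/m)$. Then $C_\infty$ has condition number at most $e^4$, and $\|[C_\infty,S]\|_F\ge\|[A,S]\|_F/(4m)$. By Theorem \ref{thm:graphs}{\rm(i)} and integrality, every $0/1$ matrix $S\in\mathcal S\setminus\{0,A\}$ has $\|[A,S]\|_F\ge1$. So once $\|C_n-C_\infty\|<1/(16m^2)$, the matrix $A$ is the unique minimizer of $\|[C_n,S]\|_F$ over nonzero $0/1$ matrices in $\mathcal S$. By \eqref{eq:basic}, this holds with probability $1-O(m^6/n)$ for every admissible input. The search does not use the filter, but it takes exponential time.
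\end{remark}

Up to the constant in the exponent, no unweighted graph is worse than ours.

\begin{theorem}\label{thm:upper}
Let $m$ be sufficiently large. For every unweighted graph without isolated nodes, every regular filter and every $\delta\ge2m\|C_n-C_\infty\|$,
\[
\dist(\mathcal S^{n,*},\mathcal S_0^*)\le m^{m^2}\sqrt\delta.
\]
\end{theorem}

We have not tried to optimize the power of $\delta$, since it affects only the constant in the exponent below.

\begin{corollary}\label{cor:complexity}
Fix $\varepsilon\in(0,2)$. Let $n_\varepsilon(m)$ be the least $n$ such that
\[
\mathbb P\big(\err(\delta)\le\varepsilon\text{ for some }\delta>0\big)\ge1/2
\]
for all unweighted graphs on $m$ nodes without isolated nodes, all regular filters and all admissible inputs. Then $n_\varepsilon(m)=m^{\Theta(m^2)}$.
\end{corollary}

\section{Conclusion}
We have shown that the worst-case sample complexity of rLogSpecT over unweighted graphs is $m^{\Theta(m^2)}$. Exact recovery by the ideal model, connectivity, a well-conditioned covariance and inverse-polynomial gaps between distinct eigenvalues do not reduce it, even when they all hold together. A guarantee that is polynomial in $m$ must therefore assume more about the graph or change the model.

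The result is asymptotic, the constant $c$ is small, and it says nothing about typical graphs. It concerns the learned weights, as the guarantee in \cite{LZS23} does, rather than the graph obtained by thresholding them. Our examples are dense and have repeated eigenvalues, so the worst case for bounded degree or simple spectrum remains to be found. For Gaussian input, tolerances below $11\|C_n-C_\infty\|$ are also not covered.

\begin{thebibliography}{SMMR17}
\bibitem[ALPS22]{ALPS22} A.~Abrams, Z.~Landau, J.~Pommersheim, and N.~Srivastava. On eigenvalue gaps of integer matrices. arXiv:2212.07032, 2022.
\bibitem[AV97]{AV97} N.~Alon and V.~H. V\~u. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{Journal of Combinatorial Theory, Series A}, 79(1):133--160, 1997.
\bibitem[BL06]{BL06} Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 26(5):495--519, 2006.
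\bibitem[DER17]{DER17} Y.~De Castro, T.~Espinasse, and P.~Rochet. Reconstructing undirected graphs from eigenspaces. \emph{Journal of Machine Learning Research}, 18, 2017. arXiv:1603.08113.
\bibitem[Hof52]{Hof52} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49(4):263--265, 1952.
\bibitem[LZS23]{LZS23} S.~Liu, L.~Zhu, and A.~M.-C. So. LogSpecT: Feasible graph learning model from stationary signals with recovery guarantees. arXiv:2305.01379, 2023.
\bibitem[NWM$^+$22]{NWM22} M.~Navarro, Y.~Wang, A.~G. Marques, C.~Uhler, and S.~Segarra. Joint inference of multiple graphs from matrix polynomials. \emph{Journal of Machine Learning Research}, 23(76):1--35, 2022.
\bibitem[Sch86]{Sch86} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem[SMMR17]{SMMR17} S.~Segarra, A.~G. Marques, G.~Mateos, and A.~Ribeiro. Network topology inference from spectral templates. \emph{IEEE Transactions on Signal and Information Processing over Networks}, 3(3):467--483, 2017.
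\bibitem[Wie50]{Wie50} H.~Wielandt. Unzerlegbare, nicht negative Matrizen. \emph{Mathematische Zeitschrift}, 52:642--648, 1950.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:chain}}
Solving for the last five blocks in terms of the first two shows that $\ker M(\Pi)$ is the column space of
\[
G(\Pi)=\frac12\begin{bmatrix}
2I&0\\ 0&2H\\ I&q\Pi\\ I&-q\Pi\\ H&H\\ H&-H\\ \one e_0^\top&q\one e_0^\top\Pi
\end{bmatrix}.
\]
So the solutions of \eqref{eq:system} are the matrices $Y=G(P)XG(Q)^\top$, where $X$ is any $2\times2$ array of $q\times q$ blocks.

We have $Y^{12}=X^{12}H$ and $Y^{21}=HX^{21}$. When these vanish, $Y^{55}=\frac14H(X^{11}+X^{22})H$. Thus $Y^{12}=Y^{21}=Y^{55}=0$ if and only if $X=\operatorname{diag}(W,-W)$ for some $W$. In that case
\[
Y^{11}=W,\qquad Y^{33}=\tfrac14(W-q^2PWQ^\top),\qquad Y^{77}=Y^{33}_{00}\,J.
\]
Let $\pi$ be the permutation of index pairs for which $(PWQ^\top)_{ij}=W_{\pi(i,j)}$. The zero conditions on $Y^{33}$ say that
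\begin{equation}\label{eq:recurrence}
W_{ij}=q^2W_{\pi(i,j)}\qquad\text{for all }(i,j)\ne(0,0).
\end{equation}

(i) The condition at $\omega$ is $W_{00}=0$. Follow $\pi$ from any $(i,j)\ne(0,0)$. After some number $k\ge1$ of steps we first reach $(0,0)$ or return to $(i,j)$. By \eqref{eq:recurrence}, $W_{ij}$ equals $q^{2k}W_{00}$ or $q^{2k}W_{ij}$, respectively. In both cases $W_{ij}=0$. Hence $Y=0$.

(ii) Since $q$ and $q-1$ are coprime, the orbit of $(0,0)$ has length $\ell=q(q-1)$. Let $W$ equal $q^{-2k}$ at $\pi^k(0,0)$ for $1\le k\le\ell$, and zero elsewhere. Then \eqref{eq:recurrence} holds, $Y_\omega=q^{-2\ell}$, and $Y^{33}_{00}=-(1-q^{-2\ell})/4$.

The entries in the two block columns of $G(\Pi)$ are bounded by $1$ and $q/2$, and $\|W\|_{1,1}\le1/(q^2-1)$. Hence $|Y_{ij}|\le(1+q^2/4)/(q^2-1)\le1/3$. Multiplying $Y$ by $4/(1-q^{-2\ell})\le5$ finishes the proof. \qed

\section{Proof of Theorem \ref{thm:graphs}}
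\subsection{Identifiability}
Let $S\in\mathcal S$ commute with $A$.

\emph{Step 1: the tail.} For $0\le k\le3$ we have $e_{r_k}=U_k(A)e_{r_0}$, where $U_0,\dots,U_3$ are the polynomials $1,\lambda,\lambda^2-1,\lambda^3-2\lambda$. Therefore
\[
0=S_{r_kr_k}=e_{r_0}^\top U_k(A)^2Se_{r_0}.
\]
The four squares $U_k^2$ span the even polynomials of degree at most $6$. Hence $\sum_y(A^6)_{r_0y}S_{yr_0}=0$, and all terms of this sum are nonnegative.

Every node $y\ne r_1$ is the end of a walk of length exactly $6$ from $r_0$. This is clear for $r_0$ and $r_2$. For the other nodes, go to $r_3$ in three steps. Three more steps inside the clique $\mathcal Z\cup\{r_3\}$ reach any of its nodes. Two steps inside the clique and one step out reach any pendant, hub or variable node. A walk through a check and a hub reaches any bulk node.

It follows that $Se_{r_0}=\gamma e_{r_1}$ for some $\gamma\ge0$. Put $T=S-\gamma A$. We will show that $T=0$. The matrix $T$ is symmetric, commutes with $A$, has zero diagonal, and is nonnegative on non-edges. Its kernel is $A$-invariant and contains $e_{r_0}$. So the kernel also contains $e_{r_1},e_{r_2},e_{r_3}$ and $\one_{\mathcal Z}$.

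Let $v>0$ be the Perron vector of $A$. Its eigenvalue is simple, so $Tv$ is a multiple of $v$. Since $(Tv)_{r_0}=0$, we get $Tv=0$. Consequently,
\begin{equation}\label{eq:sign}
\text{a row of $T$ that is entrywise nonnegative, or entrywise nonpositive, is zero.}
\end{equation}

\emph{Step 2: the checks.} For a check $z$ with pendant $z'$,
\[
0=T_{zz}=(AT)_{z'z}=(TA)_{z'z}=\sum_{y\sim z}T_{z'y}.
\]
No neighbor of $z$ is adjacent to $z'$. So every term is nonnegative and hence zero. In particular, $T_{z'y}=0$ for all $y\in\mathcal Z\setminus\{z\}$, and then $T\one_{\mathcal Z}=0$ gives $T_{z'z}=0$. Row $z'$ is now nonnegative, so it vanishes by \eqref{eq:sign}.

Thus $\ker T$ contains $e_{z'}$ and $e_z=Ae_{z'}$ for every check $z$. It also contains $Ae_z$, which gives
\[
T\one_{\mathcal N_z}=0\qquad\text{for all }z\in\mathcal Z.
\]
Only the entries of $T$ among bulk, hub and variable nodes remain.

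\emph{Step 3: the variables.} By (C1), $Te_{i^-}=-Te_{i^+}$. In particular, $T_{i^+i^-}=-T_{i^+i^+}=0$. If $y$ is adjacent to neither $i^+$ nor $i^-$, then $T_{yi^+}$ and $T_{yi^-}$ are nonnegative with sum zero, so both vanish. Hence $T$ vanishes between variables and $\mathcal L_1$, among the variables indexed by $\mathcal I$, and among those indexed by $\mathcal J$.

For the same reason, the matrix $Y=(T_{i^+j^+})_{i\in\mathcal I,j\in\mathcal J}$ vanishes on $\Omega$. By (C2) it satisfies \eqref{eq:system}. Lemma \ref{lem:chain}(i) gives $Y=0$. So $T$ vanishes between any two variable nodes.

\emph{Step 4: the hubs and the bulk.} By (C3),
\[
Te_{u^s}=-T\one_{\mathcal L_1}-\sum_{i\in\mathcal K}Te_{i^s}.
\]
Evaluating at a variable node shows that $T$ vanishes between hubs and variables. Evaluating next at a hub $y$ shows that $T_{yu^s}$ does not depend on the hub $u^s$. It therefore equals $T_{yy}=0$. So the rows of hubs and of variables are supported on $\mathcal L$. As $\mathcal L$ is independent,
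\begin{equation}\label{eq:bulk}
(AT)_{yl}=(TA)_{yl}=0\qquad\text{for every hub or variable $y$ and every $l\in\mathcal L$.}
\end{equation}

Take $y=u^{-s}$ in \eqref{eq:bulk}. The two nodes of each variable pair cancel, and we obtain
\[
T_{u^sl}=-\sum_{l'\in\mathcal L}T_{l'l}\le0.
\]
By \eqref{eq:sign}, the hub rows vanish. The nonnegative entries $T_{l'l}$ then vanish as well.

Finally, take $y=i^{-s}$ in \eqref{eq:bulk}. Apart from $i^s$, the variable neighbors of $y$ come in full pairs, which cancel. All its other neighbors contribute zero. Hence $T_{i^sl}=0$, and $T=0$.

The claims about LogSpecT and SpecT follow from \eqref{eq:basic} and the fact that node $1$ has degree $a$. \qed

\subsection{The Spectrum}
We use the following standard fact. Let $X$ and $X'$ be symmetric, let $X$ have $k$ distinct eigenvalues, and let $X'-X$ have rank $r$. Then $X'$ has at most $k(r+1)$ distinct eigenvalues. Indeed, the smallest $X$-invariant subspace containing the range of $X'-X$ has dimension at most $kr$, and $X'=X$ on its orthogonal complement.

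Let $M_0(\Pi)$ be $M(\Pi)$ with the block $-\one e_0^\top$ replaced by zero. Each of the following changes to $A$ has rank bounded by an absolute constant:
\begin{itemize}
\item delete all edges at the tail and at the three twin classes of the bulk;
\item delete the edges between variables and hubs, and between variables and (C3) checks;
\item delete the edges between the variables of $\mathcal I$ and those of $\mathcal J$ (up to two positions, $\Omega$ is a union of blocks);
\item use $M_0$ instead of $M$ in (C2);
\item replace the block $J-I$ on $\mathcal Z$ by $-I$.
\end{itemize}
The resulting matrix commutes with the involution that exchanges the signs of hubs and variables, together with the corresponding checks and pendants. Discard the zero rows of the bulk and the tail. On the even and odd subspaces of the involution, the matrix then has the form
\[
\begin{bmatrix}\pm I&F^\top&0\\ F&-I&I\\ 0&I&0\end{bmatrix}.
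\]
The three block rows correspond to hubs and variables, to checks, and to pendants. A singular value decomposition of $F$ splits this matrix into blocks of order at most three. Apart from fixed blocks coming from the kernels of $F$ and $F^\top$, each block depends only on one singular value. So it suffices to bound the number of distinct singular values of $F$.

On the odd subspace, $F=M_0(P)\oplus M_0(Q)\oplus I$. The matrix $M_0(\Pi)M_0(\Pi)^\top$ has diagonal blocks $3I,(q+2)I,(q+2)I,3I,I$. Its only nonzero blocks above the diagonal are $H$ in position $(1,3)$ and $\Pi H$ in position $(2,4)$. So its eigenvalues are $1$ and the two eigenvalues of $\left[\begin{smallmatrix}3&\sqrt q\\ \sqrt q&q+2\end{smallmatrix}\right]$.

On the even subspace, apart from the zero rows given by (C4),
\[
F=\begin{bmatrix}|M_0(P)|\\ \sqrt2I\end{bmatrix}\oplus\begin{bmatrix}|M_0(Q)|\\ \sqrt2I\end{bmatrix}\oplus I,
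\]
where absolute values are taken entrywise. Replacing the blocks $|H|=|\Pi H|=J$ by zero is another change of bounded rank. It turns each of the first two summands into the Kronecker product of a fixed $12\times7$ matrix with $I$. Such a product has at most seven distinct singular values.

Thus the number $k$ of distinct eigenvalues of $A$ is bounded by an absolute constant. The minimal polynomial of $A$ is monic, has integer coefficients, and has $k$ simple roots in $[-m,m]$. Its discriminant is a nonzero integer, so any two roots differ by at least $(2m)^{-k^2/2}$. \qed

\section{Proof of Proposition \ref{prop:decoy}}
\emph{Step 1: eigenvectors of $A$.} Let $\xi=\kappa\one_{\mathcal U}-\one_{\mathcal L}$. The vector $A\xi$ equals $\kappa a$ on the bulk and $\kappa-N=-\kappa^2a$ on the hubs. It equals $\kappa a-|\mathcal L_2|=0$ on the variables, $\kappa-|\mathcal L_1|=0$ on the (C3) checks, and zero elsewhere. So $A\xi=-\kappa a\xi$.

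Let $\sigma=\sum_u(e_{u^+}-e_{u^-})$, where the sum runs over the hub pairs, and define
\[
\psi_i=\begin{cases}e_{i^+}-e_{i^-}-\sigma,& i\in\mathcal K,\\ e_{i^+}-e_{i^-},& i\notin\mathcal K.\end{cases}
\]
The two nodes of a pair are adjacent, and their other neighbors agree outside $\mathcal Z$. So $(A+I)\psi_i$ is supported on $\mathcal Z$, and its entry at $z$ is $\one_{\mathcal N_z}^\top\psi_i$. This entry is zero for checks of types (C1), (C3) and (C4). For the (C2) check given by $(\mu,s)$, it is $s\mu_i$ if $i$ indexes an entry of $\mu$, and zero otherwise. Consequently, $A+I$ annihilates $\sum_{i\in\mathcal I}y_i\psi_i$ for $y\in\ker M(P)$, and $\sum_{j\in\mathcal J}y_j\psi_j$ for $y\in\ker M(Q)$.

\emph{Step 2: the decoy.} Take $Y$ from Lemma \ref{lem:chain}(ii), put $\beta=\kappa/(2q^2)$, and set
\[
V=\frac1\kappa\Big(\xi\xi^\top-\sum_{k=1}^3D_{\mathcal L_k}\Big)+\beta\sum_{i\in\mathcal I,\,j\in\mathcal J}Y_{ij}\big(\psi_i\psi_j^\top+\psi_j\psi_i^\top\big).
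\]
By Step 1, $V$ commutes with $A$. Using $Y^{77}=-J$, $|Y_{ij}|\le2$ and $\kappa\le q$, we find that its only possibly nonzero entries are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
pair of nodes & entry of $V$\\
\hline
two distinct bulk nodes & between $1/\kappa$ and $2/\kappa$\\
a bulk node and a hub & $-1$\\
two hubs with signs $s,s'$ & $\kappa-2\beta q^2ss'=\kappa(1-ss')$\\
a hub and a variable & at most $2\beta q\le1$ in absolute value\\
$i^s$ and $j^{s'}$, with $i\in\mathcal I$, $j\in\mathcal J$ & $\beta ss'Y_{ij}$, at most $1$ in absolute value\\
\hline
\end{tabular}
\end{center}
In particular, $V$ has zero diagonal, and its entries on edges are at least $-1$.

Let $E$ agree with $V$ on the eight entries that correspond to the position $\omega$, and let $E$ vanish elsewhere. Then $E\one=0$ and
\[
\|E\|_F\le5\sqrt8\,\beta\,q^{-2q(q-1)}\le q^{-2q(q-1)}.
\]
Since $Y$ vanishes on $\Omega\setminus\{\omega\}$, the matrix $V-E$ is nonnegative on non-edges. Therefore
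\[
B_t=A+t(V-E)\in\mathcal S\qquad\text{for all }t\in[0,1].
\]

\emph{Step 3: degrees and norms.} Let $t\in[1-\kappa^{-2},1)$. All degrees of $B_t=(1-t)A+tB_1$ are positive. Moreover, $(V-E)\one=-\xi\,(N-\kappa a)/\kappa$. So every bulk degree of $B_t$ is at least
\[
d_0=a+t(N-\kappa a)/\kappa\ge tN/\kappa,
\]
and the degrees on $\mathcal L_3$ equal $d_0$. Hence $B=B_t/d_0$ satisfies (ii).

Count the edges that meet the bulk separately from the others. By \eqref{eq:sizes} and $\kappa\ge25$,
\[
\|A\|_{1,1}\le2(aN+28q\kappa a+\kappa a)+(5a)^2\le2aN+2\kappa a^2.
\]
Since $a\le N/\kappa^2$, it follows that
\begin{align*}
\|B_t\|_{1,1}&=\|A\|_{1,1}+t(N-\kappa a)^2/\kappa\le N^2/\kappa+3\kappa a^2\le(1+3\kappa^{-2})N^2/\kappa,\\
\|B_t\|_F^2&\le(2\kappa+1)^2a^2+4N^2/\kappa^2+4\|A\|_{1,1}\le18N^2/\kappa^2.
\end{align*}
The three terms in the second line account for pairs of hubs, pairs of bulk nodes, and the remaining edges. Using $d_0\ge(1-\kappa^{-2})N/\kappa$ gives (iii).

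\emph{Step 4: the nearby covariance.} In a common eigenbasis, let $A$ and $V$ have eigenvalues $\lambda_k$ and $\nu_k$. For each pair with $\lambda_j\ne\lambda_k$, the ratio
\[
\frac{(\lambda_j+t\nu_j)-(\lambda_k+t\nu_k)}{\lambda_j-\lambda_k}
\]
is either identically $1$ or equal to $(t_{jk}-t)/t_{jk}$ for some $t_{jk}\ne0$. There are fewer than $m^2/2$ such pairs. So we can choose $t\in[1-\kappa^{-2},1)$ at distance at least $\theta=(\kappa m)^{-2}$ from every $t_{jk}$. As $|t_{jk}|\le1+|t_{jk}-t|$, all the ratios are then at least $\theta/2$ in absolute value.

The map $\lambda_k+t\nu_k\mapsto g(\lambda_k)$ is therefore well defined, with Lipschitz constant at most $L=2m^m/\theta$. Extend it to a positive $L$-Lipschitz function $\phi$ on $\mathbb R$, linearly between these points and constantly outside them. Then $\phi(A+tV)=C_\infty$.

Symmetric matrices satisfy $\|\phi(X)-\phi(X')\|_F\le L\|X-X'\|_F$. To see this, compare entries after multiplying on the left by eigenvectors of $X$ and on the right by eigenvectors of $X'$. Put $\varphi(\lambda)=\phi(d_0\lambda)$, so that $C'=\phi(B_t)$. Then
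\[
\|C'-C_\infty\|\le L\|E\|_F\le2\kappa^2m^{m+2}q^{-2q(q-1)}\le m^{-(2-o(1))c_\kappa m^2}.
\]
Since $\lambda_{\min}(C_\infty)\ge m^{-m}$, statement (i) holds for large $m$. \qed

\section{Proof of Theorem \ref{thm:lower}}
Let $\kappa_0=\max\{25,\lceil4/\eta\rceil\}$. Choose $\kappa\in\{\kappa_0,\kappa_0+1\}$ with the parity of $m$, and put $c=c_{\kappa_0+1}$. Take $B$, $C'$ and $p$ from Proposition \ref{prop:decoy}, and note that $10p\le m^{-cm^2}$.

\subsection{A Feasible Decoy Forces Failure}
Suppose that $\|[C_n,B]\|_F\le\delta$. Then rLogSpecT has a feasible point with finite objective, and it has optimal solutions because $f$ has compact sublevel sets in $\mathcal S$. Let $\hat S$ be one of them, and put $d=\hat S\one$ and $b=B\one$.

The derivative of $f$ at $\hat S$ in the direction $B-\hat S$ is nonnegative. That is, $\sum_i(1-1/d_i)(b_i-d_i)\ge0$, or equivalently
\[
\sum_i\Big(d_i+\frac{b_i}{d_i}\Big)\le m+\|B\|_{1,1}.
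\]
Use $b_i\ge1$ on $\mathcal L$ and $b_i\ge0$ elsewhere, and subtract $2N$. With \eqref{eq:sizes} we get
\begin{equation}\label{eq:fair}
\sum_{i\in\mathcal L}\Big(d_i+\frac1{d_i}-2\Big)+\sum_{i\notin\mathcal L}d_i\le m+\|B\|_{1,1}-2N\le\frac{10N}{\kappa^2}.
\end{equation}
Both sums are nonnegative. Every edge has an endpoint outside $\mathcal L$, so
\[
\langle\hat S,A\rangle\le2\sum_{i\notin\mathcal L}d_i\le20m/\kappa^2\le\eta m.
\]
By Jensen's inequality, the mean $\bar d$ of the bulk degrees satisfies $(1-\bar d)^2/\bar d\le10/\kappa^2$. Hence $\bar d\ge1-\sqrt{10}/\kappa$. As $N\ge(1-5\kappa^{-2})m$, we obtain
\[
\|\hat S\|_{1,1}\ge N\bar d\ge(1-4/\kappa)m\ge(1-\eta)m.
\]
This proves \eqref{eq:wrong}.

The solution of LogSpecT has total weight $m$, all of it on edges. So its $\ell_1$-distance from $\hat S$ is at least $(1-\eta)m$ on the edges and at least $(1-2\eta)m$ on the non-edges. Thus $\err(\delta)\ge2-3\eta$.

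The matrix $B$ is also feasible for rSpecT, because $(B\one)_1=1$. Hence $\|\tilde S\|_{1,1}\le(1+\eta)N$, while $\|A/a\|_{1,1}\ge2N$. The triangle inequality gives the claim about rSpecT.

It remains to show that $\|[C_n,B]\|_F\le\delta$ with the stated probability.

\subsection{Gaussian Input}
Since $[C',B]=0$ and $\|B\|_F\le5$,
\[
\|[C_n,B]\|_F\le10\|C_n-C'\|\le10\|C_n-C_\infty\|+10p\|C_\infty\|.
\]
This is at most $11\|C_n-C_\infty\|$ unless $\|C_n-C_\infty\|<10p\|C_\infty\|$.

For a top unit eigenvector $y$ of $C_\infty$, the variable $ny^\top C_ny/\|C_\infty\|$ has the $\chi_n^2$ distribution. On the exceptional event it lies within $10pn$ of $n$. For every $n\ge1$, the $\chi_n^2$ density is at most $1/2$ on $[1/2,\infty)$. So the exceptional event has probability at most $10pn$. This proves (i).

\subsection{Bounded Input}
Let $y_1,\dots,y_m$ be an orthonormal eigenbasis of $B$, and hence of $C'=\varphi(B)$. Put $R=h(A)^{-1}(C')^{1/2}$. By Proposition \ref{prop:decoy}(i), $\|RR^\top-I\|\le p$. Therefore
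\[
\Sigma=\big(I-(1-p)RR^\top\big)/p
\]
has all its eigenvalues in $[p,2-p]$. Choose an index $k$ and a sign uniformly and independently, and set
\[
w=\begin{cases}\pm\sqrt m\,Ry_k&\text{with probability }1-p,\\ \pm\sqrt m\,\Sigma^{1/2}y_k&\text{with probability }p.\end{cases}
\]
Then $\mathbb E[w]=0$, $\mathbb E[ww^\top]=(1-p)RR^\top+p\Sigma=I$ and $\|w\|_2^2\le2m$.

In the first case, $x=\pm\sqrt m\,(C')^{1/2}y_k$ is an eigenvector of $B$, so $xx^\top$ commutes with $B$. With probability at least $1-np$, this happens for all $n$ signals. Then $[C_n,B]=0$, and $B$ is feasible for every $\delta\ge0$. This proves (ii). \qed

\section{Proof of Theorem \ref{thm:upper} and Corollaries \ref{cor:constants} \& \ref{cor:complexity}}
We use the following quantitative form of Hoffman's bound. It is \cite[Theorem 10.5]{Sch86} with zero objective, combined with Cramer's rule.

\begin{lemma}\label{lem:hoffman}
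Let $F$ be an integer matrix with $k$ columns whose subdeterminants are at most $\Delta$ in absolute value. Suppose that the system $Fy\le b$ is solvable and that $Fy_0\le b+\zeta\one$ for some $\zeta\ge0$. Then the system has a solution $y$ with $\|y-y_0\|_\infty\le k\Delta\zeta$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:upper}}
Regard the conditions $S\ge0$, $[A,S]=0$ and $S\one=d$ as linear constraints on the $m(m-1)/2$ entries of $S$ above the diagonal. Each constraint has integer coefficients, forming a vector of Euclidean norm at most $\sqrt{2m}$. By Hadamard's inequality, Lemma \ref{lem:hoffman} applies to any solvable system of such constraints with
\[
k\Delta\le\Gamma:=m^2(2m)^{m^2/4}.
\]

Let $\hat S\in\mathcal S^{n,*}$ and $S^*\in\mathcal S_0^*$ have degree vectors $d$ and $d^*$. Both matrices have Frobenius norm at most $m$. So $S^*$ is feasible for rLogSpecT, and $\|[C_\infty,\hat S]\|_F\le2\delta$. By \eqref{eq:basic},
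\[
\|[A,\hat S]\|_F\le\zeta:=2m^m\delta.
\]
If $\zeta>1$, the theorem follows from $\|\hat S-S^*\|_F\le2m$. Assume from now on that $\zeta\le1$.

By Lemma \ref{lem:hoffman}, some $S_1\in\mathcal S$ commutes with $A$ and differs from $\hat S$ by at most $\Gamma\zeta$ in each entry. The matrix $S_2=S_1+m\Gamma\zeta A$ is feasible for LogSpecT. Since $A$ has no isolated node, $S_2\one\ge d$. Also, $\|S_2\|_{1,1}\le\|\hat S\|_{1,1}+2m^3\Gamma\zeta$. Therefore
\[
f^*\le f(S_2)\le f_n^*+2m^3\Gamma\zeta.
\]

All entries of $d$ and $d^*$ lie in $(0,m]$, where $y-\log y$ has second derivative at least $m^{-2}$. As $\hat S$ is optimal and $S^*$ is feasible for rLogSpecT,
\begin{equation}\label{eq:convex}
f^*-f_n^*\ge\frac{\|d-d^*\|_2^2}{2m^2}.
\end{equation}
Hence $\|d-d^*\|_2\le2m^{5/2}\sqrt{\Gamma\zeta}$. This bound is at least $\zeta$.

Every $S\in\mathcal S$ with $[A,S]=0$ and $S\one=d^*$ belongs to $\mathcal S_0^*$. Applying Lemma \ref{lem:hoffman} to this system shows that the Frobenius distance from $\hat S$ to $\mathcal S_0^*$ is at most
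\[
m\Gamma\cdot2m^{5/2}\sqrt{\Gamma\zeta}=m^{(3/8+o(1))m^2}\sqrt\delta\le m^{m^2}\sqrt\delta.
\]
\qed

\subsection{Proof of Corollary \ref{cor:constants}}
All degrees of $S^*=mA/\|A\|_{1,1}$ are at least $1/m$, so $m\le\rho\le m+m\log m$. By \eqref{eq:basic} and Markov's inequality, $\|C_n-C_\infty\|\le m^{m+2}/\sqrt n$ with probability $1-o(1)$. This gives the bound on $\varepsilon_n$.

With probability $1-o(1)$ the decoy $B$ is also feasible, so \eqref{eq:wrong} and \eqref{eq:fair} hold. Then $\hat S$ has weight at least $m/2$ on the non-edges. Its Frobenius distance from every multiple of $A$, and hence from $\mathcal S^*_{2\varepsilon_n}$, is at least $1/2$.

Outside $\mathcal L$, the degrees of $S^*$ sum to at least $m/2$, and those of $\hat S$ sum to at most $m/4$. So $\|d-d^*\|_2\ge\sqrt m/4$. Inequality \eqref{eq:convex} now gives $f^*-f_n^*\ge1/(32m)$. \qed

\subsection{Proof of Corollary \ref{cor:complexity}}
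Choose $\eta\in(0,1/2)$ with $2-3\eta>\varepsilon$. The input in Theorem \ref{thm:lower}(ii) is admissible, so $n_\varepsilon(m)\ge m^{cm^2}/2$ for large $m$.

Conversely, take $\delta=\varepsilon^2m^{-2m^2}$ and $n=m^{5m^2}$. By \eqref{eq:basic} and Markov's inequality,
\[
\mathbb P\big(2m\|C_n-C_\infty\|>\delta\big)\le\frac{16m^{2m+4}}{n\delta^2}=o(1).
\]
Outside this event, Theorem \ref{thm:upper} gives $\err(\delta)\le\varepsilon$. Hence $n_\varepsilon(m)\le m^{5m^2}$ for large $m$. \qed

\end{document}
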